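\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of First-Order Stochastic Dominance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic dominance constraints compare the whole distribution of an outcome with a benchmark. Second-order constraints are convex and admit fast methods with global guarantees. First-order constraints are not convex, and we determine the cost of a global guarantee for them, up to a constant factor in the exponent. Allow an error $\eps$ in the outcome and $\delta$ in probability. For $G$-Lipschitz concave outcomes on a set of radius $R$, the optimal number of gradient queries is $(1/\delta)^{\Theta((GR/\eps)^2)}$. For portfolios with bounded returns and input size $N$, the optimal running time is $N^{\Theta(\eps^{-2}\log(1/\delta))}$ under the Gap Exponential Time Hypothesis. We also locate the exact point at which this cost appears. One convex program dominates the Hardy--Littlewood transform of the benchmark in the first order. Dominating any fixed target that exceeds this transform at even one quantile requires an exponent of the same order as dominating the benchmark itself.
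\end{abstract}

\section{Introduction}

A decision under uncertainty is often judged against a benchmark, such as a market index or an existing supply plan. Stochastic dominance makes this comparison without fixing a utility function. Second-order dominance asks that every risk-averse decision maker prefer the new outcome. First-order dominance asks this of every decision maker who prefers more to less, so it also protects each quantile and each probability of reaching a goal. \citet{dai} asked for an efficient algorithm that handles dominance constraints in general. Their solver, light-SD, can be run for both orders, but its convergence theorem covers only the second. This leaves the following question:
\begin{center}
\emph{What does a {\bf global guarantee} for {\bf first-order} constraints cost, and how much of it can be had cheaply?}
\end{center}

Existing approaches fall into three groups. Mixed-integer formulations \citep{noyan,luedtke} are exact, but the exact problem contains NP-hard chance-constrained programs \citep{lan}. Second-order relaxations \citep{dr04,noyan} are efficient, but may violate the original constraint. Gradient methods with a smoothed dual function \citep{dai} scale well, and beat the relaxation in experiments, but have no global guarantee. NP-hardness of the exact problem says little about the question, because sample-based methods only seek approximate solutions.

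In this paper, we answer the question for the gradient model in which light-SD is analyzed and for the portfolio problem on which it is tested. In each setting we give a simple globally correct algorithm and prove that its exponent is optimal, jointly in both accuracy parameters. We then prove a dichotomy for every finitely supported benchmark: a first-order guarantee either follows from the second-order relaxation, or already requires the quadratic exponent.

The algorithms adapt known ideas, and the lower bounds are the main contribution. The obstacle for portfolios is that bounded returns make the problem polynomial for every fixed accuracy. A tight reduction must therefore store as much information in a portfolio as bounded returns permit. We achieve this by letting the assets be rank-one sign matrices.

Section~\ref{sec:prelim} defines the problem and its relaxation. Sections~\ref{sec:ascent} and~\ref{sec:guide} give the algorithms, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:related} discusses related work. The appendices contain the quoted results and all proofs.

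\section{Preliminaries}\label{sec:prelim}

We first specify the problem and the two models of computation, and then record what the second-order relaxation guarantees.

\subsection{Optimization with Stochastic Dominance Constraints}

Write $F_X(\eta)=\PP(X\le\eta)$, and $Q_X(p)=\inf\{\eta:F_X(\eta)\ge p\}$ for $p\in(0,1]$. Unmarked norms are Euclidean.

\medskip\noindent\textbf{First-order dominance:} $X\succeq_1Y$ means $F_X\le F_Y$, or equivalently $Q_X\ge Q_Y$.

\medskip\noindent\textbf{Second-order dominance:} $X\succeq_2Y$ means $\E(\eta-X)_+\le\E(\eta-Y)_+$ for all $\eta$. It follows from $X\succeq_1Y$.

\medskip\noindent\textbf{Approximate dominance:} $X\succeq_{\eps,\delta}Y$ means
\[
F_X(\eta-\eps)\le F_Y(\eta)+\delta\qquad\text{for all }\eta\in\R .
\]
This is the one-sided L\'evy comparison. A union bound gives
\begin{equation}\label{eq:couple}
X^*\succeq_1Y\ \text{ and }\ \PP(X<X^*-\eps)\le\delta\quad\Longrightarrow\quad X\succeq_{\eps,\delta}Y .
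\end{equation}

Given the law of a benchmark $Y$, we study
\begin{equation}\label{eq:opt}
\max_{z\in\Omega}f(z)\quad\text{s.t.}\quad X_z:=g(z,\xi)\succeq_1Y ,
\end{equation}
and assume that an optimal solution $z^*$ exists. An \emph{$(\eps,\delta)$-solution} is a point $z\in\Omega$ with $f(z)\ge f(z^*)-\eps$ and $X_z\succeq_{\eps,\delta}Y$. Randomized algorithms must succeed with probability at least $2/3$.

\begin{itemize}
\item \textbf{Gradient model.} The set $\Omega\subset\R^d$ is known, closed and convex, and lies within distance $R$ of a given $z_0\in\Omega$. The functions $f$ and $g(\cdot,\xi)$ are concave and $G$-Lipschitz. A query at $z$ returns their values and supergradients for a sampled $\xi$. The dimension $d$ is arbitrary. We put $\kappa=GR/\eps$.
\item \textbf{Portfolio optimization.} The set $\Omega$ is the probability simplex on $d$ assets, $X_z=\xi^\top z$ and $f(z)=\E X_z$. The return vector $\xi\in[-B,B]^d$ and the benchmark have finitely many scenarios. All data are rational, and $N$ is the input size in bits.
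\end{itemize}

\subsection{Second-Order Relaxation}

For finitely supported $Y$, it suffices to check $X\succeq_2Y$ at the support points of $Y$. The relaxed portfolio problem is thus a linear program (LP) \citep{dr03}. Its first-order content is described by the lower \emph{Hardy--Littlewood transform} \citep[see][]{bd},
\[
H_Y(p)=\frac1p\int_0^pQ_Y(t)\,dt .
\]
Suppose that $\E(\eta-X)_+\le\E(\eta-Y)_++\zeta$ at every support point. For $\eta=Q_Y(p)$ we have $\E(\eta-Y)_+=p(\eta-H_Y(p))$ and $\E(\eta-X)_+\ge p(\eta-Q_X(p))$. Hence
\begin{equation}\label{eq:HL}
Q_X(p)\ge H_Y(p)-\zeta/p\qquad\text{for all }p\in(0,1].
\end{equation}

\section{Optimal First-Order Dominance Solvers}

The difficulty in \eqref{eq:opt} is that we do not know which scenarios should receive which quantiles of $Y$. Both algorithms guess a short description of the assignment made by $z^*$.

\subsection{Restarted Stochastic Ascent}\label{sec:ascent}

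If $z$ does much worse than $z^*$ in some scenario, a gradient step in that scenario moves $z$ towards $z^*$. We cannot recognize such scenarios, but about $\kappa^2$ of them suffice. Algorithm~\ref{alg:ascent} therefore makes many short runs and tests their iterates.

\begin{algorithm}[h]
\caption{Restarted stochastic ascent}\label{alg:ascent}
\begin{algorithmic}[1]
\STATE Set $T=\lceil\kappa^2\rceil$, $J=\lceil2(4/\delta)^T\rceil$ and $n=\lceil8\delta^{-2}\log(12JT)\rceil$.
\FOR{each of $J$ independent runs from $z_0$, and $t=0,\dots,T-1$}
\STATE Accept $z_t$ if the empirical law $\widehat X$ of $n$ fresh samples of $X_{z_t}$ satisfies $\widehat X\succeq_{\eps,3\delta/4}Y$.
\STATE By a fair coin, let $s_t$ be a supergradient at $z_t$ of $f$, or of $g(\cdot,\xi)$ for a fresh $\xi$.
\STATE Let $z_{t+1}$ be the projection of $z_t+(\eps/G^2)s_t$ onto $\Omega$.
\ENDFOR
\STATE Return an accepted point with the largest value of $f$.
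\end{algorithmic}
\end{algorithm}

\subsection{Guided Linear Programs}\label{sec:guide}

For portfolios, the short description is an equally weighted list of a few assets whose return is close to $X_{z^*}$. Algorithm~\ref{alg:guide} adds to the second-order LP one constraint on the shortfall below this guide.

\begin{algorithm}[h]
\caption{Guided second-order LP}\label{alg:guide}
\begin{algorithmic}[1]
\STATE Set $\ell=\lceil18(B/\eps)^2\log(4/\delta)\rceil$.
\FOR{each $(i_1,\dots,i_\ell)\in[d]^\ell$, with $\widetilde X=(\xi_{i_1}+\dots+\xi_{i_\ell})/\ell$}
\STATE Maximize $\E X_z$ over $z\in\Omega$ subject to $X_z\succeq_2Y$ and $\E(\widetilde X-\eps/3-X_z)_+\le\eps\delta/6$.
\STATE If this LP is feasible, accept its solution when $X_z\succeq_{\eps,\delta}Y$.
\ENDFOR
\STATE Return an accepted portfolio with the largest expected return.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:analysis}

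\begin{table}[t]
\centering
\caption{\em Cost of a first-order guarantee when some decision dominates $Y$. The first two rows fix $Y$, a target $W\preceq_1Y$ and a small tolerance. The last row is the worst case over $Y$. Time lower bounds assume Gap-ETH.}\label{tab:cost}
\medskip
\begin{tabular}{lcc}
\toprule
Guarantee & Gradient queries & Portfolio time\\
\midrule
Dominate $W$, where $Q_W\le H_Y$ & $O((1+GR)^2)$ & one LP\\
Dominate any other $W$ & $\exp(\Theta((GR)^2))$ & $N^{O(B^2)}$, not $N^{o(B^2)}$\\
$(\eps,\delta)$-solution & $(1/\delta)^{\Theta((GR/\eps)^2)}$ & $N^{\Theta((B/\eps)^2\log(1/\delta))}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} summarizes the results. The first is unconditional.

\begin{theorem}\label{thm:grad}
For $\kappa\ge1$ and $\delta\le1/2$, Algorithm~\ref{alg:ascent} finds an $(\eps,\delta)$-solution with $(1/\delta)^{O(\kappa^2)}$ queries.

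Conversely, there is an absolute constant $c>0$ such that, for $\kappa\ge1/c$ and $\delta\le c$, every randomized algorithm needs at least $(1/\delta)^{c\kappa^2}$ queries. This holds even if $f\equiv0$, the benchmark takes two values, and a query at $z$ reveals the germ of $g(\cdot,\xi)$ at $z$ for every $\xi$.
\end{theorem}

The lower bound applies to light-SD with any batch size, smoothing or dual parametrization, and to methods that use higher derivatives. Since $\kappa^2$ is the number of steps of the subgradient method, first-order dominance costs the exponential of what convex optimization costs.

The next two results use the Gap Exponential Time Hypothesis (Gap-ETH), stated in Appendix~\ref{app:known}.

\begin{theorem}\label{thm:port}
For $\eps\le B$ and $\delta\le1/2$, Algorithm~\ref{alg:guide} runs in time $N^{O((B/\eps)^2\log(1/\delta))}$. Its output satisfies
\[
\E X_z\ge\E X_{z^*},\qquad X_z\succeq_2Y,\qquad X_z\succeq_{\eps,\delta}Y .
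\]
Conversely, under Gap-ETH there is a constant $c>0$ such that, for $B=1$ and every fixed $\eps,\delta\in(0,c]$, no randomized algorithm finds an $(\eps,\delta)$-solution in time $O(N^{c\eps^{-2}\log(1/\delta)})$. This holds even if $Y$ is the return of one of the assets.
\end{theorem}

One might hope to lower the exponent by settling for a weaker benchmark. The last theorem says exactly when this helps.

\begin{theorem}\label{thm:threshold}
Fix finitely supported $Y\succeq_1W$ with rational values and probabilities. Consider the task of finding $z$ with $X_z\succeq_{\eps,\delta}W$, given that some decision satisfies $X_z\succeq_1Y$. Constants may depend on $Y,W,\eps,\delta$.
\begin{itemize}
\item[(i)] Suppose that $Q_W(p)\le H_Y(p)$ for all $p$. Then $O((1+GR)^2)$ gradient queries suffice for any fixed $\eps,\delta>0$. One LP solves the portfolio task, even with $\eps=\delta=0$.
\item[(ii)] Suppose that $Q_W(p)>H_Y(p)$ for some $p$, and fix any sufficiently small $\eps,\delta>0$. Then the query complexity is $\exp(\Theta((GR)^2))$ as $GR\to\infty$. The portfolio task is solvable in time $N^{O(B^2)}$ for $B\ge1$. Under Gap-ETH it is not solvable in time $h(B)N^{o(B^2)}$ for any function $h$.
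\end{itemize}
\end{theorem}

For example, let $Y$ equal $0$ with probability $1/10$ and $1$ otherwise. Let $W$ equal $0$ with probability $1/5$ and $w$ otherwise. For $w=0.5$, one LP suffices. For $w=0.51$, the exponent is quadratic in $B$, as it is for $W=Y$.

Both time lower bounds rest on Lemma~\ref{lem:signs}. Every matrix with $m$ columns of norm at most $r$ is an average of rank-one matrices with entries $\pm2r$, taken from a list of roughly $2^m$. One column can hold $r^2$ ones, each in one of $\delta^{-\Omega(1)}$ places. A portfolio of $d$ assets can thus store order $r^2\log(1/\delta)\log d$ bits, which matches the size of a guide in Algorithm~\ref{alg:guide}. For Theorem~\ref{thm:threshold}, the stored matrix encodes a labeling of a graph. If no good labeling exists, every portfolio either risks a large loss or has an almost constant return on the scenarios that carry the lower tail of $Y$. The proofs are in Appendix~\ref{app:proofs}.

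\section{Related Work}\label{sec:related}

\textbf{Dominance and chance constraints.} \citet{dr04} identified second-order dominance as a convexification of first-order dominance. The global guarantees of \citet{dai} and \citet{cen} concern the convex case. For chance constraints, \citet{ns} showed that conditional value-at-risk is the tightest member of a class of convex approximations. \citet{xa} proved single-criterion inapproximability and gave bicriteria algorithms for covering problems. These results do not determine how the cost of a first-order guarantee depends on its accuracy.

\medskip\noindent\textbf{Learning halfspaces with a margin.} The closest results are those of \citet{dkm19,dkm20} on proper agnostic learning with margin $\gamma$. Algorithm~\ref{alg:ascent} adapts their idea of guessing the mistakes of an online learner, and their upper bounds have the same form as ours. In the Euclidean case they prove a conditional lower bound of $2^{(1/\gamma)^{2-o(1)}}$. For $\ell_1$-bounded weights they exclude time $d^{o(1/\gamma^2)}$ under Gap-ETH, for a sufficiently small loss of margin and an approximation ratio below two. We borrow from the latter work the use of signed sums over matchings to test consistency. Their lower bounds contain no analogue of the factor $\log(1/\delta)$, and do not identify the threshold at which the quadratic exponent appears.

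\medskip\noindent\textbf{Geometric and combinatorial tools.} Algorithm~\ref{alg:guide} uses Maurey's sampling argument \citep{pisier}. \citet{barman} combined this argument with convex programming for other problems. Hiding a point outside a ball is a standard device in oracle lower bounds for radii \citep{brieden}. Lemma~\ref{lem:signs}(b) is the dual form of the mixed-norm inequality of \citet{littlewood}, with the four-wise independent signs of \citet{abi}. Our reductions start from the conflict graph of \citet{fglss} and the Label Cover theorem of \citet{man}.

\section{Conclusion}

We have determined the order of the exponent in the cost of first-order dominance constraints, for gradient methods and for portfolios with bounded returns. Below that cost, the second-order relaxation gives the best possible first-order guarantee. These are worst-case statements, so they are consistent with the experiments of \citet{dai}. They imply that a proof of the advantage observed there must use properties of the data beyond concavity and boundedness. The leading constants in the exponents remain open.

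\appendix

\section{Existing Results Used in the Proofs}\label{app:known}

\paragraph{Gap-ETH \citep{dinur,mr}:} The hypothesis asserts that there are constants $\gamma,c_0,D_0>0$ with the following property. Consider 3-CNF formulas on $n$ variables, each occurring in between $1$ and $D_0$ clauses. No randomized $O(2^{c_0n})$-time algorithm distinguishes satisfiable formulas from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied. The occurrence bound loses no generality \citep[see][]{man}.

\paragraph{Label Cover:} An instance has a regular loopless multigraph $(U,E)$ with $|U|=k$, label sets $\Sigma_u\subset\Sigma$, and a map $\pi_{e,u}:\Sigma_u\to\Sigma$ for each endpoint $u$ of each edge $e$. A labeling $(a_u)$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(a_u)=\pi_{e,u'}(a_{u'})$. Let $n\ge|\Sigma|$ be the size of the instance. The following is Theorem~9 of \citet{man} with right degree two.

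\begin{theorem}\label{thm:lc}
Assume Gap-ETH. For every constant $\beta>0$ and every function $h$, no $h(k)n^{o(k)}$-time algorithm distinguishes fully satisfiable instances from those in which every labeling satisfies less than a $\beta$ fraction of the edges.
\end{theorem}

\paragraph{Weil bound \citep[Theorem~5.38]{ln}:} If $K$ is a power of two and $P\in\mathbb F_K[u]$ has odd degree, then $|\sum_{u\in\mathbb F_K}(-1)^{\operatorname{Tr}P(u)}|\le(\deg P-1)\sqrt K$.

\paragraph{DKW inequality \citep{massart}:} The empirical distribution function of $n$ independent samples is uniformly within $t$ of the true one, except with probability at most $2e^{-2nt^2}$.

\paragraph{Stochastic saddle points \citep[Section~3]{njls}:} Consider a convex--concave function on a product of compact convex sets of diameters $D_1,D_2$, with unbiased stochastic partial subgradients of norms at most $G_1,G_2$. Then $T$ steps of stochastic mirror descent give expected duality gap $O((D_1G_1+D_2G_2)/\sqrt T)$.

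\section{Details of Proofs}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:grad}}

\paragraph{Upper bound.} Call $z$ \emph{good} if $f(z)\ge f(z^*)-\eps$ and $\PP(X_z<X_{z^*}-\eps)\le\delta/2$. Call step $t$ \emph{productive} if $\ip{s_t}{z^*-z_t}>\eps$. If $z_t$ is not good, concavity shows that step $t$ is productive with conditional probability at least $\delta/4$. A productive step satisfies
\[
\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-\frac{2\eps}{G^2}\ip{s_t}{z^*-z_t}+\frac{\eps^2}{G^2}<\|z_t-z^*\|^2-\frac{\eps^2}{G^2}.
\]
Since $T\eps^2/G^2\ge R^2$, a run cannot have $T$ productive steps. With probability at least $(\delta/4)^T$, for every $t<T$ either $z_t$ is good or step $t$ is productive. In that event the run contains a good iterate. So some run contains one, except with probability $e^{-2}<1/6$.

By the DKW inequality, all $JT$ empirical distribution functions are accurate to $\delta/4$, except with probability $1/6$. When they are, every good iterate is accepted, by \eqref{eq:couple}, and every accepted iterate satisfies $X_z\succeq_{\eps,\delta}Y$. The output is then an $(\eps,\delta)$-solution. The number of queries is $O(JTn)=(1/\delta)^{O(\kappa^2)}$.

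\paragraph{Lower bound.} Rescale $z$ so that $G=2$; this preserves $GR$. Let $\Omega$ be the ball of radius $R$ about $0$ in $\R^M$, and let $C_0$ be the ball of radius $r>0$ about $0$. For $v\in\Omega$ and a constant $y$, define
\begin{equation}\label{eq:hidden}
g_v(z,i)=y+z_i-\dist\bigl(z,\operatorname{conv}(C_0\cup\{v\})\bigr),\qquad i\in[M].
\end{equation}
These functions are concave and $2$-Lipschitz, and $g_v(v,i)=y+v_i$. We allow further scenarios whose outcomes are known constants.

\begin{lemma}\label{lem:hidden}
Let $v$ be random, with $\PP(\ip av\ge r)\le\theta$ for every unit vector $a$. Let $z$ be the output of an algorithm that makes at most $T$ queries to the germs of $g_v$. With probability at least $1-(T+1)\theta$, there is an $x$ with $\|x\|\le r$ and $g_v(z,i)\le y+x_i$ for all $i$.
\end{lemma}

\begin{proof}
We claim that $g_v=g_0$ on the open set $O_v=\{z:\|z\|<r\text{ or }\ip zv<r\|z\|\}$. If $\|z\|\le r$, both distances vanish. At any other $z\in O_v$, the convex hull lies in the halfspace $\{x:\ip zx\le r\|z\|\}$, so both distances equal $\|z\|-r$.

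Fix the algorithm's randomness and run it on $g_0$ for at most $T$ queries. Its queries and output do not depend on $v$, so they all lie in $O_v$ with probability at least $1-(T+1)\theta$. In that event its run on $g_v$ is identical. Let $x$ be the projection of the output $z$ onto $C_0$. Then $g_v(z,i)=y+z_i-\|z-x\|\le y+x_i$.
\end{proof}

Take $k=\lfloor\kappa^2/16\rfloor$ blocks of $q=\lfloor1/(4\delta)\rfloor$ coordinates. Let $\xi$ be uniform on these $M=kq$ coordinates, and put $y=0$ and $r=\eps\sqrt{k/2}$. Form a set $S$ by choosing one coordinate from each block, uniformly and independently. Let $v=2\eps\mathbf 1_S$, so that $\|v\|\le R$. Let $Y$ equal $2\eps$ with probability $1/q$ and $0$ otherwise. Then $v$ is feasible.

An $(\eps,\delta)$-solution has $\PP(X_z\ge\eps)\ge1/q-\delta\ge3/(4q)$, so at least $3k/4$ of its outcomes reach $\eps$. A vector of norm at most $r$ has at most $k/2$ such coordinates. By Lemma~\ref{lem:hidden}, success therefore requires $(T+1)\theta\ge2/3$.

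To bound $\theta$, fix a unit vector $a$ and let $I=\{i:a_i>1/(4\sqrt k)\}$. Then $|I|\le16k$ and
\[
\sum_{i\in S}a_i\le\sqrt k/4+\sqrt{|S\cap I|}.
\]
The event $\ip av\ge r$ means that the left side is at least $\sqrt{k/8}$, which forces $|S\cap I|\ge k/100$. The count $|S\cap I|$ is a sum of independent Bernoulli variables with total mean at most $16k/q$. For small $\delta$, the Chernoff bound lets us take $\theta=(1600e/q)^{k/100}\le\delta^{k/200}$. This proves the theorem.\qed

\subsection{Proof for Theorem~\ref{thm:port}}

\paragraph{Upper bound.} Draw $i_1,\dots,i_\ell$ independently from the distribution $z^*$. Put $a=\eps/3$ and $Z=\widetilde X-X_{z^*}$. In each scenario, Hoeffding's inequality gives $\PP(\pm Z\ge t)\le e^{-\ell t^2/(2B^2)}$ for $t\ge0$. Averaging over both the draw and the scenario, we obtain
\[
\PP(Z<-a)\le\frac\delta4,\qquad
\frac1a\E(Z-a)_+\le\frac{B^2}{\ell a^2}e^{-\ell a^2/(2B^2)}\le\frac\delta4 .
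\]
So for some fixed list the two quantities sum to at most $\delta/2$. For that list $z^*$ is feasible in the LP, and the LP solution $z$ has $\E X_z\ge\E X_{z^*}$. Markov's inequality gives $\PP(X_z<\widetilde X-2a)\le\delta/2$. Hence $\PP(X_z<X_{z^*}-\eps)\le\delta$, and $z$ is accepted by \eqref{eq:couple}. Every accepted portfolio satisfies both dominance claims. There are $d^\ell$ LPs and tests, each taking polynomial time.

\paragraph{Rank-one assets.} Let $K\ge4$ be a power of four, and index the coordinates of $\R^K$ by $\mathbb F_K$. Let $\mathcal S$ be the list of $2K^2$ sign vectors
\[
s(u)=(-1)^{\alpha_0+\operatorname{Tr}(\alpha_1u+\alpha_3u^3)},\qquad\alpha_0\in\mathbb F_2,\quad\alpha_1,\alpha_3\in\mathbb F_K .
\]
Put $\chi(u)=(-1)^{\operatorname{Tr}(u^5)}$, and write $\chi s$ for the coordinatewise product.

\begin{lemma}\label{lem:signs}
\begin{itemize}
\item[(a)] For $\rho\in\R^K$ and uniform $s\in\mathcal S$, we have $\E|\ip s\rho|\ge\|\rho\|/2$ and $\PP(\ip s\rho\le-\|\rho\|/2)\ge1/11$.
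\item[(b)] Every $x\in\R^{K\times m}$ whose columns have norm at most $r$ is a convex combination of the matrices $2r\,sw^\top$ with $s\in\mathcal S$ and $w\in\{\pm1\}^m$.
\item[(c)] $|\ip{\chi s}{s'}|\le4\sqrt K$ for all $s,s'\in\mathcal S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Any four distinct vectors $(1,u,u^3)$ are linearly independent over $\mathbb F_2$. Indeed, one, two or three of them cannot sum to zero. If four distinct elements $u_i$ sum to zero, their cubes sum to $(u_1+u_2)(u_1+u_3)(u_2+u_3)\ne0$. So the signs $s(u)$ are four-wise independent. The variable $Z=\ip s\rho$ is symmetric because of $\alpha_0$, and has $\E Z^2=\|\rho\|^2$ and $\E Z^4\le3\|\rho\|^4$. H\"older's inequality gives $\E|Z|\ge\|\rho\|/\sqrt3$. The Paley--Zygmund inequality gives $\PP(|Z|\ge\|\rho\|/2)\ge3/16$, and $3/32>1/11$.

(b) For every matrix $A$ with columns $A_j$, part (a) gives
\[
\max_{s,w}\ip A{2r\,sw^\top}=2r\max_s\sum_j|\ip s{A_j}|\ge r\sum_j\|A_j\|\ge\ip Ax .
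\]
So no hyperplane separates $x$ from the convex hull.

(c) This is the Weil bound for a polynomial of degree five.
\end{proof}

\paragraph{The graph.} Take a Gap-ETH formula on $n$ variables, with exactly three literals per clause, repetitions allowed. Let $L$ and $b$ be positive integers, chosen below. Split the clauses into $k$ blocks of $L$ clauses. Duplicating fewer than $L$ clauses makes this possible. For large $n$ this changes $\gamma$ and $D_0$ by at most a factor of two, and we keep the same notation.

For each block create $3^L$ vertices, one for each choice of a literal from each of its clauses. Join distinct vertices of the same block. Also join vertices that choose opposite literals, using a loop if a vertex contradicts itself. Call this graph $(V,E)$. If the formula is satisfiable, there is an independent set with one vertex per block. In the negative case, every independent set has size at most $(1-\gamma)k$.

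Each vertex has at most $(3LD_0+1)3^L$ neighbors. Hence $M:=|V|+|E|\le kC^L$ for a constant $C$ depending only on $D_0$. Choose the largest $L$ with $\delta<\gamma C^{-L}/2$, and put $b=\lfloor1/(300\eps)\rfloor$. For small $\eps$ and $\delta$,
\begin{equation}\label{eq:Lb}
\delta<\frac{\gamma k}{2M},\qquad Lb^2=\Omega\bigl(\eps^{-2}\log(1/\delta)\bigr).
\end{equation}

\paragraph{The market.} Let $K$ be the least power of four with $K\ge b^23^L$, and let $m=\lceil k/b^2\rceil$. Assign the vertices to distinct entries of a $K\times m$ matrix, with at most $b^2$ whole blocks in each column. Write $x_\nu$ for the entry of a matrix $x$ assigned to $\nu$.

There is a bonus scenario of probability $1/2$, and a scenario of probability $1/(2M)$ for each vertex and each edge. A matrix $x$ pays
\[
30b\ \text{ in the bonus scenario},\qquad x_\nu\ \text{ at vertex }\nu,\qquad 2-x_\nu-x_{\nu'}\ \text{ at edge }\{\nu,\nu'\}.
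\]
The \emph{ordinary assets} are the matrices $2b\,sw^\top$. Payoffs are affine in $x$, so a portfolio of ordinary assets pays as its average matrix does. One further \emph{index asset} pays $1$ in the bonus scenario and in $k+|E|$ other scenarios, and $0$ elsewhere. Its return is $Y$.

All returns lie in $[-30b,30b]$. Dividing them by $30b$ gives an instance with $B=1$, whose $(\eps,\delta)$-solutions are $(1/10,\delta)$-solutions of the unscaled instance. Call a portfolio a \emph{certificate} if, before scaling, $\E X_z\ge15b-1/10$ and $X_z\succeq_{1/10,\delta}Y$.

\paragraph{Completeness.} Suppose that the formula is satisfiable. The indicator matrix of the independent set has columns of norm at most $b$, so it is a portfolio by Lemma~\ref{lem:signs}(b). It pays at least $1$ at all edges and at $k$ vertices, and never pays less than $0$. It is thus feasible and has mean at least $15b$. So every $(1/10,\delta)$-solution is a certificate.

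\paragraph{Soundness.} In the negative case, suppose that $z$ is a certificate with weight $\lambda$ on the index asset. Ordinary assets have mean at most $18b$, so $\lambda\ge1/2$ would give $\E X_z\le9b+1<15b-1/10$. Hence $\lambda<1/2$. Write $X_z=\lambda Y+(1-\lambda)X'$, where $X'$ is the payoff of a matrix $x$. Since $Y\le1$, the event $X_z\ge0.9$ implies $X'\ge0.8$.

Let $S=\{\nu:x_\nu\ge0.8\}$, and let $e(S)$ count the edges inside $S$. At these edges $X'\le0.4$. Deleting one endpoint of each leaves an independent set, so $|S|-e(S)\le(1-\gamma)k$. Thus $X_z\ge0.9$ in at most $|E|+(1-\gamma)k$ of the vertex and edge scenarios. By \eqref{eq:Lb},
\[
\PP(X_z<0.9)\ge\PP(Y=0)+\frac{\gamma k}{2M}>\PP(Y=0)+\delta .
\]
This contradicts $X_z\succeq_{1/10,\delta}Y$, on letting $\eta\uparrow1$.

\paragraph{Running time.} There are $2K^22^m+1$ assets. For fixed $\eps$ and $\delta$, \eqref{eq:Lb} gives
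\[
N\le2^{C'n\eps^2/\log(1/\delta)}\operatorname{poly}(n),
\]
with $C'$ independent of $\eps$ and $\delta$. Building the market, running an $O(N^{c\eps^{-2}\log(1/\delta)})$-time solver and checking for a certificate takes time $2^{O(cn)}\operatorname{poly}(n)$ when $\eps,\delta\le c$. For small $c$ this contradicts Gap-ETH.\qed

\subsection{Proof for Theorem~\ref{thm:threshold}}

\paragraph{Part (i).} The second-order LP is feasible. By \eqref{eq:HL} with $\zeta=0$, each of its solutions has $Q_{X_z}\ge H_Y\ge Q_W$.

In the gradient model, let $\lambda$ range over the distributions on the support of $Y$, and consider
\[
\min_{z\in\Omega}\max_\lambda\ \sum_\eta\lambda_\eta\bigl(\E(\eta-X_z)_+-\E(\eta-Y)_+\bigr).
\]
This problem is convex--concave and has value at most $0$. Some decision has outcome at least $\min Y$ almost surely, so $X_z\ge\min Y-2GR$ throughout $\Omega$. The stochastic gradients therefore have norm at most $G$ in $z$ and $O(1+GR)$ in $\lambda$. By the saddle-point bound and Markov's inequality, $O((1+GR)^2/(\eps\delta)^2)$ queries give \eqref{eq:HL} with $\zeta=\eps\delta$, with probability at least $2/3$.

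Suppose that then $p:=F_{X_z}(\eta-\eps)>F_W(\eta)+\delta$ for some $\eta$. We have $p>\delta$ and $Q_W(p)>\eta$, so \eqref{eq:HL} gives $Q_{X_z}(p)>\eta-\eps$. This contradicts the definition of $p$. Hence $X_z\succeq_{\eps,\delta}W$.

\paragraph{Setup for part (ii).} The upper bounds follow from Theorems~\ref{thm:grad} and~\ref{thm:port}, because $Y\succeq_1W$. For the lower bounds, scale $Y$ and $W$ so that $\max Y-\min Y\le1$. Since $Q_W$ is left-continuous and $H_Y$ is continuous, there are $0<p_0<p<1$, with $p$ rational, such that $y:=H_Y(p)<Q_W(p_0)$. Fix a rational $\tau>0$ with
\[
3\tau<\min\{Q_W(p_0)-y,\ p-p_0\}.
\]
For $\eps,\delta\le\tau$, the relation $X\succeq_{\eps,\delta}W$ implies
\begin{align}
\PP(X\le y+\tau)&<p-\tau,\label{eq:tail}\\
\PP(X\le\min W-2\tau)&\le\delta.\label{eq:floor}
\end{align}
For the first, take $\eta=y+2\tau$, where $F_W(\eta)<p_0$. For the second, take $\eta=\min W-\tau$.

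The \emph{lower part} and \emph{upper part} of $Y$ are the laws of $Q_Y(t)$ for $t$ uniform on $(0,p)$ and on $(p,1)$. The lower part has rational probabilities and mean $y$. It is therefore uniform on a list $y+\Delta_1,\dots,y+\Delta_q$ with $\sum_i\Delta_i=0$ and $|\Delta_i|\le1$. A \emph{word} is a concatenation of cyclic shifts of $(\Delta_1,\dots,\Delta_q)$. A random word uses independent uniform shifts. For every word, $y$ plus a uniformly chosen entry is distributed as the lower part.

\paragraph{Query lower bound.} Use \eqref{eq:hidden} with $M=q\lfloor R^2/q\rfloor$, $r=\sqrt{\tau^3M}$ and a random word $v$ of length $M$. Then $\|v\|\le R$. Give each coordinate probability $p/M$. With the remaining probability, the outcome is a constant drawn from the upper part. Then $X_v$ has the law of $Y$.

For a unit vector $a$ with blocks $a_j$, the product $\ip av$ is a sum of independent centered terms bounded by $\sqrt q\,\|a_j\|$. By Hoeffding's inequality we may take $\theta=e^{-r^2/(2q)}=e^{-\Omega(R^2)}$ in Lemma~\ref{lem:hidden}. If $\|x\|\le r$, at most $\tau M$ coordinates of $x$ exceed $\tau$. An output as in that lemma thus has $\PP(X_z\le y+\tau)\ge p(1-\tau)$, which violates \eqref{eq:tail}. So $e^{\Omega((GR)^2)}$ queries are needed.

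\paragraph{Time lower bound: parameters.} Put
\[
\Lambda=8/\tau,\qquad\beta=\tau^5/30000,
\]
and assume $\eps\le\tau$ and $\delta\le\beta\tau/44$. Fix a positive integer $A$ with $\max Y-A\sqrt\beta/2\le\min W-2\tau$. Take an instance of Theorem~\ref{thm:lc} with this $\beta$, and let $D$ be its degree. Greedily color its edges with $2D$ colors so that each color class is a matching. Let $K$ be a power of four with $k\le K<4k$, and identify $U$ with a subset of $\mathbb F_K$.

Write $\ip vw_m=\frac1m\sum_jv_jw_j$ on $\R^m$, with norm $\|\cdot\|_m$. We choose words $\varphi(a)\in\R^m$, for $a\in\Sigma$, such that
\[
|\ip{\varphi(a)}{\varphi(a')}_m|\le\beta\qquad\text{for }a\ne a'.
\]
By Hoeffding's inequality, a random word violates this condition against a fixed word with probability at most $2e^{-\beta^2m/(2q)}$. This is less than $1/|\Sigma|$ for some $m=O(\log n)$. The words can thus be chosen greedily among the $q^{m/q}=n^{O(1)}$ candidates.

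For a nonnegative measure $P$ on $\Sigma$, let $\varphi(P)=\sum_aP(a)\varphi(a)$. All words have the same squared norm $\sigma^2=\|\varphi(a)\|_m^2\le1$. So measures of mass at most $\Lambda$ satisfy
\begin{equation}\label{eq:gram}
\bigl|\ip{\varphi(P)}{\varphi(P')}_m-\sigma^2\ip P{P'}\bigr|\le\beta\Lambda^2 .
\end{equation}

\paragraph{The market.} The assets are the tuples $(u,a,s,w)$ with $u\in U$, $a\in\Sigma_u$, $s\in\mathcal S$ and $w\in\{\pm1\}^m$. A portfolio $z$ defines measures $P_u$ and a matrix $x\in\R^{K\times m}$ by
\[
P_u(a)=k\sum_{s,w}z_{u,a,s,w},\qquad x=2\sqrt K\sum_{u,a,s,w}z_{u,a,s,w}\,sw^\top .
\]
Put $P_u=0$ for $u\notin U$, and let $P_{e,u}$ be the image of $P_u$ under $\pi_{e,u}$. We define two types of \emph{residual vectors} in $\R^K$, both linear in $z$.
\begin{itemize}
\item The \emph{link residual} of $j\in[m]$ has coordinates $x_{uj}-\varphi(P_u)_j$.
\item The \emph{edge residual} of a color and an index $j\in[m]$ has $u$-th coordinate $\varphi(P_{e,u})_j-\varphi(P_{e,u'})_j$ if $u$ lies on an edge $e=\{u,u'\}$ of that color, and $0$ otherwise.
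\end{itemize}
The return $X_z$ is generated as follows.
\begin{itemize}
\item With probability $(1-\tau/2)p$, it is $y+x_{uj}$ for uniform $(u,j)\in U\times[m]$.
\item With probability $(1-\tau/2)(1-p)$, it is drawn from the upper part of $Y$, regardless of $z$.
\item For each of the two types, with probability $\tau/4$, it is $\max Y+A\ip{\chi s'}\rho/\sqrt K$. Here $\rho$ is a uniformly chosen residual of that type and $s'\in\mathcal S$ is uniform.
\end{itemize}
Each expression is affine in $z$, so its values at the vertices of the simplex define the asset returns.

For a single asset, $|x_{uj}|=2\sqrt K$. Its edge residuals have at most two nonzero entries, each of size at most $k$. For its link residuals, Lemma~\ref{lem:signs}(c) gives $|\ip{\chi s'}\rho|\le2\sqrt K\cdot4\sqrt K+k\le9K$. So we may take $B=\Theta(\sqrt k)$. The market has size $N=n^{O(1)}$, with an exponent that does not depend on $k$, and can be built in polynomial time.

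\paragraph{Completeness.} Let $(a_u)$ satisfy every edge. Let $x^*$ have rows $\varphi(a_u)$ for $u\in U$ and zero rows elsewhere. Its columns have norm at most $\sqrt K$. By Lemma~\ref{lem:signs}(b), some distribution on pairs $(s,w)$ gives $x=x^*$. Let $z$ be the product of this distribution and the uniform distribution on the pairs $(u,a_u)$. Then $P_u$ is the unit mass at $a_u$, and every residual vanishes. The return is distributed as $Y$ with probability $1-\tau/2$ and equals $\max Y$ otherwise. Thus $X_z\succeq_1Y$.

\paragraph{Soundness.} Suppose that every labeling satisfies less than a $\beta$ fraction of the edges, and that $X_z\succeq_{\eps,\delta}W$. We show that most entries of $x$ are small, which will contradict \eqref{eq:tail}.

\emph{Step 1: most residuals are small.} Call $\rho$ \emph{large} if $\|\rho\|^2>\beta K$. Apply Lemma~\ref{lem:signs}(a) to $\chi\rho$. By the choice of $A$, a large residual gives a return of at most $\min W-2\tau$ with probability at least $1/11$ over $s'$. By \eqref{eq:floor}, the fraction of large residuals of each type is at most $44\delta/\tau\le\beta$.

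\emph{Step 2: the two ends of an edge give nearly the same vector.} Call $u$ \emph{light} if $P_u$ has mass at most $\Lambda$. Choose a uniform $u\in U$ and a uniform edge $e=\{u,u'\}$ at $u$. Let $\mathcal L$ be the event that both ends are light. The masses average to $1$ and the graph is regular, so $\PP(\mathcal L^c)\le2/\Lambda$. Coordinates of edge residuals that belong to edges with two light ends have size at most $2\Lambda$. Summing over the $2Dm$ edge residuals, and treating the large ones separately, gives
\begin{equation}\label{eq:close}
\E\bigl[\mathbf 1_{\mathcal L}\|\varphi(P_{e,u})-\varphi(P_{e,u'})\|_m^2\bigr]\le\frac{2Dm\,(\beta K+4\beta k\Lambda^2)}{kDm}\le16\beta\Lambda^2 .
\end{equation}

\emph{Step 3: the two ends rarely agree.} Label the vertices independently, giving each light $u$ each label $a$ with probability at least $P_u(a)/\Lambda$. An edge with two light ends is then satisfied with probability at least $\ip{P_{e,u}}{P_{e,u'}}/\Lambda^2$. Therefore
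\begin{equation}\label{eq:orth}
\E\bigl[\mathbf 1_{\mathcal L}\ip{P_{e,u}}{P_{e,u'}}\bigr]\le\beta\Lambda^2 .
\end{equation}

\emph{Step 4: the matrix $x$ is small.} Merging the atoms of a nonnegative measure cannot decrease its Euclidean norm, so $\|P_u\|\le\|P_{e,u}\|$. On $\mathcal L$, three uses of \eqref{eq:gram} give
\begin{align*}
\|\varphi(P_u)\|_m^2&\le\|\varphi(P_{e,u})\|_m^2+2\beta\Lambda^2\\
&\le\|\varphi(P_{e,u})-\varphi(P_{e,u'})\|_m^2+2\ip{\varphi(P_{e,u})}{\varphi(P_{e,u'})}_m+2\beta\Lambda^2\\
&\le\|\varphi(P_{e,u})-\varphi(P_{e,u'})\|_m^2+2\ip{P_{e,u}}{P_{e,u'}}+4\beta\Lambda^2 .
\end{align*}
With \eqref{eq:close} and \eqref{eq:orth}, this yields $\E[\mathbf 1_{\mathcal L}\|\varphi(P_u)\|_m^2]\le22\beta\Lambda^2$. Let $(u,j)$ be uniform on $U\times[m]$. Markov's inequality, applied to this bound and to the link residuals that are not large, gives
\[
\PP\Bigl(|\varphi(P_u)_j|>\frac\tau2\Bigr)\le\frac2\Lambda+\frac{88\beta\Lambda^2}{\tau^2},\qquad
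\PP\Bigl(|x_{uj}-\varphi(P_u)_j|>\frac\tau2\Bigr)\le\beta+\frac{16\beta}{\tau^2}.
\]
Hence $\PP(|x_{uj}|>\tau)\le2/\Lambda+105\beta\Lambda^2/\tau^2\le\tau/2$. It follows that
\[
\PP(X_z\le y+\tau)\ge(1-\tau/2)^2p\ge p-\tau ,
\]
which contradicts \eqref{eq:tail}. So no portfolio satisfies $X_z\succeq_{\eps,\delta}W$.

\paragraph{Running time.} Suppose that a solver runs in time $h(B)N^{o(B^2)}$. Run it on this market for that long, and check whether it outputs a portfolio with $X_z\succeq_{\eps,\delta}W$. This distinguishes the two cases of Theorem~\ref{thm:lc} in time $h'(k)n^{o(k)}$ for some function $h'$, which is impossible under Gap-ETH.\qed

\end{document}
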